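\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\unit}{[0,1]}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uF}{u(\mathcal{F}_1,\ldots,\mathcal{F}_k)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{them}{Theorem}[section]
\newtheorem{cor}[them]{Corollary}
\newtheorem{defin}[them]{Definition}
\newtheorem{prop}[them]{Proposition}
\newtheorem{lemma}[them]{Lemma}

\title{A Sharp Bound for the Fat Shattering Dimension\\ of a Composition Function Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous connective $u:\unit^k\to\unit$ combines $k$ function classes into one. Duan bounded the Fat Shattering dimension of the resulting class by the dimensions of its components, taken at a much smaller scale.

We determine the optimal form of this bound. Suppose that $u$ changes by less than $2\epsilon$ over Euclidean distances smaller than $\delta$, and that each component has dimension at most $d$ at scale $\gamma$. If $\gamma<\delta/(2\sqrt k)$, then the largest possible dimension of the composition at scale $\epsilon$ is, up to absolute constant factors,
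\[
kd\,\ln\frac{k}{\delta-2\sqrt k\,\gamma}.
\]
If $\gamma\geq\delta/(2\sqrt k)$, no bound exists. The proof does not use covering numbers.

For connectives that are continuous in the supremum norm, the same method gives a single factor $\ln k$, at every fixed scale below $\delta/2$, for all connectives with additively defined level sets and for all symmetric connectives. It also sharpens the general bound of Attias and Kontorovich.
\end{abstract}

\tableofcontents

\section{Introduction}

A real-valued predictor is often assembled from simpler ones, for instance by multiplying them, averaging them, or taking a soft maximum. The amount of data needed to learn such a predictor is governed by the Fat Shattering dimension. It is therefore useful to bound the dimension of the assembled class by the dimensions of its parts. A bound of this kind has two features: the scale at which the parts must be measured, and the factor by which their dimensions are multiplied.

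Duan \cite{duan} gave such a bound for an arbitrary uniformly continuous connective. In this paper we find both the best scale and the best factor in Duan's theorem.

\subsubsection*{Outline}

Section \ref{sec:fat} fixes the definitions. Section \ref{sec:comp} reviews the earlier bounds and then states the main result, Theorem \ref{main}, together with the matching lower bound, Theorem \ref{lower}. Our results for the supremum norm come next, followed by three lemmas and all the proofs. Section \ref{sec:open} says what remains open.

\section{The Fat Shattering Dimension}\label{sec:fat}

A {\em function class} is a nonempty set of functions from a set $X$ to $\unit$. Measurability plays no role below. We write $\|\cdot\|_p$ for the unnormalized $\ell_p$ norm on $\mathbb{R}^k$ and $\one$ for the vector $(1,\ldots,1)$. The letters $C$ and $c_0$ denote positive absolute constants, which may differ from one statement to the next. Throughout, $k\geq2$, $0<\epsilon\leq1/2$ and $0<\delta\leq1$.

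\begin{defin}[\cite{ks}]
Let $\gamma>0$. A function class $\F$ {\em $\gamma$-shatters} the points $x_1,\ldots,x_n$, with {\em witness} $c\in\unit^n$, if for each $e\in\{0,1\}^n$ some $f\in\F$ satisfies $f(x_j)\geq c_j+\gamma$ when $e_j=1$ and $f(x_j)\leq c_j-\gamma$ when $e_j=0$. The {\em Fat Shattering dimension} $\fat_\gamma(\F)$ is the supremum of the sizes of the $\gamma$-shattered sets.
\end{defin}

Some of the papers we cite call this the dimension at scale $2\gamma$. Their results are translated into our convention.

\section{The Fat Shattering Dimension of a Composition Function Class}\label{sec:comp}

\subsection{The construction and earlier bounds}

For function classes $\F_1,\ldots,\F_k$ on $X$ and a connective $u:\unit^k\to\unit$, let
\[
\uF=\{x\mapsto u(f_1(x),\ldots,f_k(x)) : f_i\in\F_i\}.
\]
We need only one value of the modulus of continuity of $u$.

\begin{defin}
The connective $u$ is {\em $(\epsilon,\delta)$-continuous in $\ell_p$} if $\|a-b\|_p<\delta$ implies $|u(a)-u(b)|<2\epsilon$.
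\end{defin}

If $\omega$ is a modulus of uniform continuity for $u$, one may take $\delta=\omega(2\epsilon)$. For an $L$-Lipschitz connective one may take $\delta=\min(1,2\epsilon/L)$.

For concept classes of VC dimension $d$ and Boolean connectives, the worst-case dimension of the composition has order $kd\ln k$ \cite{blumer,ea}. For function classes, write $D_\gamma=\sum_i\fat_\gamma(\F_i)$. Duan's theorem \cite{duan} says that if $\omega$ is a modulus for the Euclidean distance, then
\begin{equation}\label{duanbound}
\fat_\epsilon(\uF)\leq C\ln(C/\gamma)\,D_\gamma\qquad\text{for }\ \gamma=\frac{c_0\,\epsilon\,\omega(c_0'\epsilon)}{k^{3/2}},
\end{equation}
with unspecified absolute constants. The proof covers each class separately, using the entropy bound of Mendelson and Vershynin \cite{mv}. Sums of classes were studied further in \cite{adk}.

Attias and Kontorovich \cite{ak} observed that for Lipschitz connectives the covering argument works at a scale of order $\epsilon/\sqrt k$. For connectives that are $1$-Lipschitz in $\ell_\infty$, they used the work of Rudelson and Vershynin \cite{rv} to prove
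\begin{equation}\label{akbound}
\fat_\epsilon(\uF)\leq C\ln^{1+\eta}(k/\epsilon)\,D_{c_0\eta\epsilon}\qquad(0<\eta<\ln2).
\end{equation}
For connectives such as the maximum they also obtained the bound $O(D_\epsilon\ln^2D_\epsilon)$, and they asked whether a single factor of order $\ln k$ is enough.

Two recent papers remove the constant factor lost in the scale of covering estimates, at the price of more logarithms. Let $d=\fat_\gamma(\F)$. Aiyer, Mansour, Moran, Shao and Waknine \cite{ammsw} cover $\F$ on $n$ points in $\ell_\infty$, at radius $\gamma+\eta$, with entropy $O(d\ln(1/\eta)\ln^2(en))$. They deduce that $1$-Lipschitz connectives preserve uniform convergence with no loss of scale. Alon, Hanneke, Moran and Waknine \cite{ahmw} obtain entropy $O(d\ln^3(e/\eta))$ at the same radius in the normalized $\ell_2$ distance. They also show that approximating a partial concept class to accuracy $\eta$ can require entropy of order $d\ln^2(1/\eta)$. We avoid these extra logarithms by never approximating the classes one at a time.

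\subsection{Main Result}

\begin{them}\label{main}
Let $u$ be $(\epsilon,\delta)$-continuous in $\ell_2$. Let $\gamma_1,\ldots,\gamma_k>0$ be scales for which $\Delta=\delta-2\|(\gamma_1,\ldots,\gamma_k)\|_2$ is positive. Then, for all function classes $\F_1,\ldots,\F_k$,
\[
\fat_\epsilon(\uF)\leq672\,\ln\!\left(\frac{1344\,k^{3/2}}{\Delta}\right)\sum_{i=1}^k\fat_{\gamma_i}(\F_i).
\]
If $\ell_2$ is replaced by $\ell_p$, $1\leq p<\infty$, both in the continuity assumption and in the definition of $\Delta$, then the inequality holds with the factor $Cp\ln(pk/\Delta)$.
\end{them}

In particular, the scale in \eqref{duanbound} can be raised to any number below $\omega(2\epsilon)/(2\sqrt k)$. For Lipschitz connectives, the new points compared with \cite{ak} are the exact threshold and the fact that one logarithm suffices all the way up to it. The next theorem shows that, for equal scales and equal dimensions, nothing but the absolute constants can be improved.

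\begin{them}\label{lower}
Let $d\geq1$ be an integer, let $\gamma>0$, and put $\Delta=\delta-2\sqrt k\,\gamma$. Consider connectives $u$ that are $(2\epsilon/\delta)$-Lipschitz in $\ell_2$, and hence $(\epsilon,\delta)$-continuous, and classes with $\fat_\gamma(\F_i)\leq d$ for all $i$.
\begin{enumerate}
\item If $\Delta>0$, they can be chosen so that $\fat_\epsilon(\uF)\geq c_0\,kd\ln(k/\Delta)$.
\item If $\Delta\leq0$, they can be chosen so that $\fat_\epsilon(\uF)$ is arbitrarily large.
\end{enumerate}
\end{them}

We turn to the supremum norm, where the scale need not depend on $k$. Call $\Psi:\unit^k\to\mathbb{R}$ {\em additive} if $\Psi(z)=\sum_i\psi_i(z_i)$ for some arbitrary functions $\psi_i:\unit\to\mathbb{R}$.

\begin{defin}
The connective $u$ has {\em $N$ additive tests at $(\epsilon,\delta)$} if for every $c\in\unit$ there are additive functions $\Psi_1,\ldots,\Psi_N$ with the following property. Whenever $u(a)\leq c-\epsilon$ and $u(b)\geq c+\epsilon$, there is an $l$ such that $\Psi_l(b)>\Psi_l(a')$ for all $a'\in\unit^k$ with $\|a'-a\|_\infty<\delta$.
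\end{defin}

\begin{them}\label{tests}
Suppose $u$ has $N$ additive tests at $(\epsilon,\delta)$, and let $\gamma>0$ satisfy $\Delta=\delta-2\gamma>0$. Then
\[
\fat_\epsilon(\uF)\leq C\ln(2N)\ln(k/\Delta)\,D_\gamma.
\]
\end{them}

Call $u$ {\em separable} if each set $\{u\geq c\}$ has the form $\{\Psi\geq0\}$ or $\{\Psi>0\}$ for an additive $\Psi$, which may depend on $c$. Every nondecreasing function of an additive function is separable. This covers weighted means, power means with positive exponent, log-sum-exp, and the {\L}ukasiewicz conjunction and disjunction. The maximum, the minimum and the other order statistics are also separable, as one sees by counting the coordinates that are at least $c$. Call $u$ {\em symmetric} if it is invariant under permutations of the coordinates.

\begin{cor}\label{sepsym}
Let $u$ be $(\epsilon,\delta)$-continuous in $\ell_\infty$, and let $\gamma>0$ satisfy $\Delta=\delta-2\gamma>0$.
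\begin{enumerate}
\item If $u$ is separable, then $\fat_\epsilon(\uF)\leq C\ln(k/\Delta)\,D_\gamma$.
\item If $u$ is symmetric, then $\fat_\epsilon(\uF)\leq C\ln(2/\Delta)\ln(k/\Delta)\,D_\gamma$.
\end{enumerate}
\end{cor}

So at fixed scales the factor is $O(\ln k)$ for both families. Part 1 is optimal.

\begin{prop}\label{meanlower}
Let $0<\gamma<\epsilon\leq1/4$, $\Delta=2\epsilon-2\gamma$ and $d\geq5$. For $u$ equal to either the maximum or the mean, the choice depending on $k$ and $\Delta$, there are classes with $\fat_\gamma(\F_i)\leq d$ and $\fat_\epsilon(\uF)\geq c_0\,kd\ln(k/\Delta)$. Moreover, the mean of classes with $\fat_\epsilon(\F_i)\leq1$ can have arbitrarily large dimension at the same scale $\epsilon$.
\end{prop}

The last assertion shows that the mean has to be removed from the list of examples for Theorem 1 in the arXiv version of \cite{ak}.

For arbitrary connectives we have the following bound. Its proof adapts the tail iteration of \cite{rv}.

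\begin{them}\label{general}
Let $u$ be $(\epsilon,\delta)$-continuous in $\ell_\infty$. Let $r\geq1$ be an integer and let $\gamma>0$ satisfy $\Delta=\delta/(2r-1)-2\gamma>0$. Then
\[
\fat_\epsilon(\uF)\leq C(\ln k)^{1/r}\ln(k/\Delta)\,D_\gamma.
\]
\end{them}

Compared with \eqref{akbound}, the additional power of the logarithm no longer involves the scale. The case $r=1$ gives a bound linear in $D_\gamma$ for every $\gamma<\delta/2$.

\medskip

The upper bounds all start from the same data, which we now fix. Let $d_i=\fat_{\gamma_i}(\F_i)$ and $D=\sum_id_i$. We may assume that $D$ is finite. Suppose that $\uF$ $\epsilon$-shatters $x_1,\ldots,x_n$ with witness $c$. For each $e\in\{0,1\}^n$ choose $f_i^e\in\F_i$ realizing the pattern $e$, and put $z_j(e)=(f_1^e(x_j),\ldots,f_k^e(x_j))$. Thus
\begin{equation}\label{pattern}
u(z_j(e))\geq c_j+\epsilon\ \text{ if }e_j=1,\qquad u(z_j(e))\leq c_j-\epsilon\ \text{ if }e_j=0.
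\end{equation}
For a mesh $h\in(0,1]$, to be chosen later, set
\[
M=\lfloor1/h\rfloor,\qquad w_i=\lceil2\gamma_i/h\rceil,\qquad Z_{ij}(e)=\lfloor f_i^e(x_j)/h\rfloor\in\{0,\ldots,M\}.
\]
Note that $hw_i<2\gamma_i+h$.

Let $V\subseteq\{0,1\}^n$. A pair $(J,\tau)$, with $J\subseteq\{1,\ldots,n\}$ and $\tau\in\mathbb{Z}^J$, is {\em $i$-shattered} by $V$ if for each $J'\subseteq J$ some $e\in V$ satisfies
\[
Z_{ij}(e)>\tau_j+w_i\ \text{ for }j\in J',\qquad Z_{ij}(e)\leq\tau_j\ \text{ for }j\in J\setminus J'.
\]
Let $s_i(V)$ be the number of such pairs. It is increasing in $V$, it vanishes for $V=\emptyset$, and otherwise it is at least $1$ because of the empty pair.

The first lemma selects a set of patterns on which these counts cannot be reduced cheaply.

\begin{lemma}\label{extremal}
Let $\alpha\geq1$ and suppose $n>16\alpha D\ln(16\alpha kM)$. Then there are a nonempty $V\subseteq\{0,1\}^n$ and an index $j$ such that the uniform probability $P$ on $V$ satisfies $1/4\leq P(e_j=1)\leq3/4$ and
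\begin{equation}\label{spread}
P(W)\leq\prod_{i=1}^k\left(\frac{s_i(W)}{s_i(V)}\right)^{\alpha}\qquad\text{for all }W\subseteq V.
\end{equation}
\end{lemma}

Choosing a subfamily that maximizes a ratio is a familiar step. It is applied to a weighted count of shattered sets in \cite{sst}. The main new step here is the second lemma, which uses the product in \eqref{spread} to treat all $k$ classes at once.

\begin{defin}
Let $w\geq1$ be an integer and $\kappa\in(0,1]$. Two integer-valued random variables $A,B$ are {\em $(w,\kappa)$-balanced} if there is an integer $m$ such that, for all $U,U'\in\{A,B\}$ and all integers $t$,
\begin{align*}
\Pr(U>t+w)&\leq\kappa\Pr(U'>t)&&\text{if }t\geq m,\\
\Pr(U\leq t)&\leq\kappa\Pr(U'\leq t+w)&&\text{if }t<m.
\end{align*}
\end{defin}

\begin{lemma}\label{balance}
Let $\kappa,\beta\in(0,1]$ and $\alpha\geq6\ln(5/(\kappa\beta))$. Suppose $V$ satisfies \eqref{spread}, fix $j$, and let $E_0,E_1\subseteq V$ have probability at least $\beta$ each. Then there are nonempty sets $E_0'\subseteq E_0$ and $E_1'\subseteq E_1$ with the following property. If $e$ is uniform on $E_0'$ and $e'$ is uniform on $E_1'$, then $Z_{ij}(e)$ and $Z_{ij}(e')$ are $(w_i,\kappa)$-balanced for every $i$.
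\end{lemma}

The third lemma turns this property into a moment bound with no error term, which is why no scale is lost.

\begin{lemma}\label{moment}
Let $1\leq p<\infty$ and $\kappa=1/(p\,3^{p+1})$. If $A$ and $B$ are independent and $(w,\kappa)$-balanced, then $\E|A-B|^p\leq w^p$.
\end{lemma}

\subsection{Proofs of the upper bounds}

We begin with two standard properties of $s_i$. Counting of this kind goes back to Pajor \cite{pajor} and, for real-valued classes, to \cite{abch}; see also \cite[Proposition 10]{mv} and, for partial concept classes, \cite{ahhm}.

\begin{prop}\label{count}
For every $V\subseteq\{0,1\}^n$, all $i,j$, every integer $t$ and every $\lambda\in(0,1]$,
\begin{gather}
s_i(V)\leq\lambda^{-d_i}(1+\lambda M)^n,\label{size}\\
s_i(V\cap\{Z_{ij}\leq t\})+s_i(V\cap\{Z_{ij}>t+w_i\})\leq s_i(V).\label{split}
\end{gather}
\end{prop}

\begin{proof}
Let $(J,\tau)$ be $i$-shattered. Then $0\leq\tau_j<M$ for $j\in J$. Since $hw_i\geq2\gamma_i$, the class $\F_i$ $\gamma_i$-shatters $\{x_j:j\in J\}$ with witness $(\tau_j+1)h+\gamma_i$. Hence $|J|\leq d_i$, and
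\[
s_i(V)\leq\sum_{l\leq d_i}\binom nlM^l\leq\lambda^{-d_i}(1+\lambda M)^n.
\]

Write $V_-$ and $V_+$ for the two sets on the left of \eqref{split}. A pair that is $i$-shattered by either one is $i$-shattered by $V$. Suppose $(J,\tau)$ is $i$-shattered by both. Then $j\notin J$, since otherwise $V_-$ would force $\tau_j<t$ and $V_+$ would force $\tau_j>t$. Adding $j$ to $J$ with $\tau_j=t$ gives a pair that is $i$-shattered by $V$ but by neither $V_-$ nor $V_+$. This map is injective, so it makes up for all the pairs counted twice.
\end{proof}

\begin{proof}[Proof of Lemma \ref{extremal}]
Choose a nonempty $V$ maximizing $|V|/\prod_is_i(V)^\alpha$. Comparing $V$ with its subsets gives \eqref{spread}. Comparing it with the whole cube, and using \eqref{size} with $\lambda=1/(16\alpha kM)$, gives
\[
\ln|V|\geq n\ln2-\alpha D\ln(16\alpha kM)-\frac n{16}>\left(\ln2-\frac18\right)n>0.568\,n.
\]
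If $P(e_j=1)$ were outside $[1/4,3/4]$ for every $j$, subadditivity of entropy would give $\ln|V|\leq(\frac14\ln4+\frac34\ln\frac43)n<0.563\,n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{balance}]
All sets in this proof are subsets of $V$. Write $Z_i=Z_{ij}$ and $\sigma_i(W)=s_i(W)/s_i(V)$. Let $m_i$ be the least integer $t$ with $\sigma_i(\{Z_i>t+w_i\})\leq1/2$. To each $i$ and each integer $t$ we attach a {\em cut} $q$, with a rare side $R_q$ and an opposite side $O_q$:
\[
\begin{array}{lll}
R_q=\{Z_i>t+w_i\},&O_q=\{Z_i\leq t\}&\text{if }t\geq m_i\text{ (an upper cut)},\\[2pt]
R_q=\{Z_i\leq t\},&O_q=\{Z_i>t+w_i\}&\text{if }t<m_i\text{ (a lower cut)}.
\end{array}
\]
Put $\theta_q=\sigma_i(R_q)$. The choice of $m_i$, \eqref{split} and \eqref{spread} give
\[
\theta_q\leq\tfrac12,\qquad\sigma_i(O_q)\leq1-\theta_q,\qquad P(R_q)\leq\theta_q^\alpha.
\]
It suffices to find $E_0',E_1'$ such that
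\begin{equation}\label{goal}
P(R_q\mid E_b')\leq\kappa\,P(V\setminus O_q\mid E_{b'}')\qquad\text{for all cuts }q\text{ and all }b,b'\in\{0,1\}.
\end{equation}

We maintain a list $T$ of cuts, each carrying a label $0$ or $1$. For each $i$, the list contains at most one upper cut and at most one lower cut. We set
\[
E_b'=E_b\setminus\bigcup_{q\in T}R_q,\qquad\Theta=\sum_{q\in T}\theta_q.
\]
Initially $T$ is empty. As long as $\Theta<1$ and \eqref{goal} fails for some $q,b,b'$, we add $q$ to $T$ with label $b'$. If $T$ already held a cut with the same index $i$ and the same direction, we discard that cut.

The rare sides of cuts with the same index and direction are nested. The failure of \eqref{goal} means that $R_q$ meets $E_b'$, so $R_q$ contains the rare side of the discarded cut. Thus $E_0'$ and $E_1'$ never grow, and one of them shrinks at every step. The process therefore stops.

A step increases $\Theta$ by at most $1/2$, so $\Theta<3/2$ throughout. Since $2^\alpha\geq(5/(\kappa\beta))^4$, at all times we have
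\begin{equation}\label{smallsum}
\sum_{q\in T}\theta_q^\alpha\leq2^{1-\alpha}\Theta\leq3\cdot2^{-\alpha}\leq\frac{\kappa\beta^2}{8}.
\end{equation}
In particular $P(E_b')\geq\beta/2$ for both $b$. At the moment when $q$ is added with label $b'$,
\begin{equation}\label{fewmisses}
P(E_{b'}'\setminus O_q)\leq P(V\setminus O_q\mid E_{b'}')<\frac{P(R_q\mid E_b')}{\kappa}\leq\frac{2\theta_q^\alpha}{\kappa\beta}.
\end{equation}
The resulting bound on $P(E_{b'}'\setminus O_q)$ remains true later, because $E_{b'}'$ can only shrink.

Suppose that the process stops with $\Theta\geq1$. There are four combinations of direction and label. Hence some $T'\subseteq T$, whose cuts share a direction and a label $b$, has $\sum_{q\in T'}\theta_q\geq1/4$. Let
\[
W=E_b'\cap\bigcap_{q\in T'}O_q.
\]
By \eqref{smallsum} and \eqref{fewmisses}, $P(W)\geq\beta/2-\beta/4=\beta/4$. On the other hand, the cuts in $T'$ have distinct indices $i$, so \eqref{spread} gives
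\[
P(W)\leq\prod_{q\in T'}(1-\theta_q)^\alpha\leq\exp(-\alpha/4)\leq(\kappa\beta/5)^{3/2}<\beta/4.
\]
This is a contradiction. So the process stops because \eqref{goal} holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
Apply to $A$ and $B$ the increasing affine map that takes $[m,m+w]$ onto $[-1,1]$. The original variables are integer-valued, so the balance condition becomes
\begin{equation}\label{normalized}
\Pr(U>t+2)\leq\kappa\Pr(U'>t)\qquad\text{for all real }t\geq-1\text{ and }U,U'\in\{A,B\},
\end{equation}
together with the same condition for the pair $-A,-B$. We must show that $\E|A-B|^p\leq2^p$.

Let $\bar A,\bar B$ be the truncations of $A,B$ to $[-1,1]$. Put $Y=|\bar A-\bar B|\leq2$ and $I=\E(2-Y)$. With $a(t)=\Pr(A>t)$ and $b(t)=\Pr(B>t)$, independence gives
\begin{equation}\label{deficit}
I=\int_{-1}^1\big(ab+(1-a)(1-b)\big)\,dt\geq\frac12\int_{-1}^1\min(a,b)\,dt.
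\end{equation}
Indeed, if $\max(a,b)\geq1/2$ then $ab\geq\frac12\min(a,b)$, and otherwise $(1-a)(1-b)\geq\frac14\geq\frac12\min(a,b)$.

Let $U\in\{A,B\}$. Iterating \eqref{normalized} gives $\Pr(U>t+2l)\leq\kappa^l\min(a(t),b(t))$ for $t\in[-1,1]$ and $l\geq1$. Since $t+2l\leq3^l$ and $3^{p-1}\kappa=1/(9p)$, it follows from \eqref{deficit} that
\[
\int_1^\infty pt^{p-1}\Pr(U>t)\,dt\leq2pI\sum_{l\geq1}(3^{p-1}\kappa)^l=\frac{2pI}{9p-1}\leq\frac I4.
\]
Replacing $A,B$ by $-A,-B$ does not change $I$, so the same bound holds for $-U$. Adding the four bounds, we get
\begin{equation}\label{surplus}
\E(|A|^p-1)_++\E(|B|^p-1)_+\leq I.
\end{equation}

Finally, put $\xi=(|A|-1)_+$ and $\zeta=(|B|-1)_+$, so that $|A-B|\leq Y+\xi+\zeta$. Using $Y\leq2$ and the convexity of $t\mapsto t^p$,
\begin{align*}
|A-B|^p&\leq Y^p+(2+\xi+\zeta)^p-2^p\\
&\leq2^{p-1}\Big(Y+\big((1+\xi)^p-1\big)+\big((1+\zeta)^p-1\big)\Big).
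\end{align*}
By \eqref{surplus}, the expectation of the last line is at most $2^{p-1}((2-I)+I)=2^p$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
We treat all $p$ together. Take
\[
h=\frac{\Delta}{2k^{1/p}},\qquad\kappa=\frac1{p\,3^{p+1}},\qquad\alpha=6\ln(20/\kappa).
\]
Suppose $n>16\alpha D\ln(16\alpha kM)$, and let $V$ and $j$ be given by Lemma \ref{extremal}. Apply Lemma \ref{balance} with $\beta=1/4$ to the sets $E_b=\{e\in V:e_j=b\}$. For independent uniform $e\in E_0'$ and $e'\in E_1'$, Lemma \ref{moment} gives
\[
\E\sum_{i=1}^k|Z_{ij}(e)-Z_{ij}(e')|^p\leq\sum_{i=1}^kw_i^p.
\]
Fix $e$ and $e'$ for which the sum on the left does not exceed the sum on the right. Undoing the rounding,
\[
\|z_j(e)-z_j(e')\|_p\leq h\|(w_1,\ldots,w_k)\|_p+hk^{1/p}<2\|(\gamma_1,\ldots,\gamma_k)\|_p+2hk^{1/p}=\delta.
\]
But $e_j=0$ and $e_j'=1$, so by \eqref{pattern} the values of $u$ at these two points differ by at least $2\epsilon$. This contradicts $(\epsilon,\delta)$-continuity.

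Therefore $n\leq16\alpha D\ln(32\alpha k^{1+1/p}/\Delta)$. In general $\alpha\leq Cp$, and for $p=2$ we have $\alpha=6\ln1080<42$.
\end{proof}

For example, the product $u(a_1,a_2)=a_1a_2$ is $\sqrt2$-Lipschitz in $\ell_2$. So for every $\gamma<\epsilon/2$,
\[
\fat_\epsilon(\F_1\F_2)\leq672\ln\!\left(\frac{2688}{\epsilon-2\gamma}\right)\big(\fat_\gamma(\F_1)+\fat_\gamma(\F_2)\big),
\]
whereas \eqref{duanbound} requires a scale of order $\epsilon^2$.

In the remaining proofs of this subsection, all $\gamma_i$ equal $\gamma$, and we write $w$ for the common value of the $w_i$.

\begin{proof}[Proof of Theorem \ref{tests}]
We may assume $N\leq2k$. Indeed, the existence of tests forces $\|a-b\|_\infty\geq\delta$ whenever $u(a)\leq c-\epsilon$ and $u(b)\geq c+\epsilon$, and then the $2k$ functions $\pm z_i$ are tests as well.

Take $h=\Delta/2$, so that $(w+1)h<\delta$, and take $\alpha=6\ln(40N)$. Since $\ln(16\alpha kM)\leq C\ln(k/\Delta)$, it is enough to rule out $n>16\alpha D\ln(16\alpha kM)$. Suppose that this inequality holds, and take $V$ and $j$ from Lemma \ref{extremal}. Write $z(e)=z_j(e)$ and $V_b=\{e\in V:e_j=b\}$.

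Let $\Psi_1,\ldots,\Psi_N$ be the tests for $c=c_j$. Let $G$ be the finite grid $\prod_i\{f_i^e(x_j):e\in V\}$, and for $a\in G$ put
\[
\Psi_l^+(a)=\max\{\Psi_l(a'):a'\in G,\ \|a'-a\|_\infty<\delta\}.
\]
Let $e\in V_0$ and $e'\in V_1$ be independent and uniform. By \eqref{pattern}, one of the tests, which we call $\Psi$, satisfies $\Psi(z(e'))>\Psi^+(z(e))$ with probability at least $1/N$. Let $\tau$ be the least number with $\Pr(\Psi^+(z(e))\leq\tau)\geq1/(2N)$. Then $\Pr(\Psi^+(z(e))<\tau)<1/(2N)$, and so $\Pr(\Psi(z(e'))>\tau)\geq1/(2N)$. Thus both
\[
E_0=\{e\in V_0:\Psi^+(z(e))\leq\tau\}\quad\text{and}\quad E_1=\{e\in V_1:\Psi(z(e))>\tau\}
\]
have probability at least $\beta=1/(8N)$ in $V$. Apply Lemma \ref{balance} to them with $\kappa=1$.

Let $a$ and $b$ be the values of $z$ at uniform elements of $E_0'$ and $E_1'$, respectively. Let $A_i=\lfloor a_i/h\rfloor$ and $B_i=\lfloor b_i/h\rfloor$. After taking complements when $t<m$, the balance condition gives, for all integers $t$,
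\[
\Pr(B_i>t+w)\leq\Pr(A_i>t),\qquad\Pr(A_i>t+w)\leq\Pr(B_i>t).
\]
So the quantile functions of $A_i$ and $B_i$ differ by at most $w$. Under the quantile coupling of $a_i$ and $b_i$, we therefore have $|a_i-b_i|<(w+1)h<\delta$.

Now draw $a$, and for each $i$ draw $a_i'$ from the conditional law of $b_i$ given $a_i$ in this coupling. Then $a'\in G$ and $\|a'-a\|_\infty<\delta$, so $\Psi(a')\leq\Psi^+(a)\leq\tau$. However, each $a_i'$ has the same law as $b_i$, and $\Psi$ is additive. Hence $\E\Psi(a')=\E\Psi(b)>\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sepsym}]
Let $u(a)\leq c-\epsilon$ and $u(b)\geq c+\epsilon$.

Suppose $u$ is separable, and let $\Psi$ describe the set $\{u\geq c+\epsilon\}$. This set contains $b$, and it contains no $a'$ with $\|a'-a\|_\infty<\delta$. So $\Psi(b)>\Psi(a')$ for all such $a'$, and Theorem \ref{tests} applies with $N=1$.

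Suppose $u$ is symmetric. Put $g=\Delta/2$, and let $\Gamma$ consist of $1$ and the multiples of $g$ in $\unit$. Write $a_{(r)}$ for the $r$-th largest coordinate of $a$. By symmetry and continuity, $|a_{(r)}-b_{(r)}|\geq\delta$ for some $r$. Let $\|a'-a\|_\infty<\delta-g$, so that $|a'_{(r)}-a_{(r)}|<\delta-g$.

If $b_{(r)}\geq a_{(r)}+\delta$, choose $t\in\Gamma\cap[b_{(r)}-g,b_{(r)}]$. Then $a'_{(r)}<t\leq b_{(r)}$, so the additive function $\#\{i:z_i\geq t\}$ is larger at $b$ than at $a'$. If $b_{(r)}\leq a_{(r)}-\delta$, use $\#\{i:z_i\leq t\}$ with $t\in\Gamma\cap[b_{(r)},b_{(r)}+g]$ in the same way. Thus $u$ has $2|\Gamma|\leq8/\Delta$ additive tests at $(\epsilon,\delta-g)$. Since $\delta-g-2\gamma=\Delta/2$, Theorem \ref{tests} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take $h=\Delta/2$ and $\alpha=(\log_2(16k))^{1/r}$. As before, it suffices to rule out the conclusion of Lemma \ref{extremal}. Write $Z_i=Z_{ij}$. By \eqref{spread} and \eqref{split},
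\begin{equation}\label{roots}
P(Z_i\leq t)^{1/\alpha}+P(Z_i>t+w)^{1/\alpha}\leq1.
\end{equation}
Since $y^{1/\alpha}\geq y$ on $\unit$, this implies
\[
P(Z_i>t+w)\leq P(Z_i>t)^\alpha,\qquad P(Z_i\leq t)\leq P(Z_i\leq t+w)^\alpha.
\]
Let $m_i$ be the least integer with $P(Z_i>m_i+w)\leq2^{-\alpha}$. Then \eqref{roots} with $t=m_i-1$ gives $P(Z_i<m_i)\leq2^{-\alpha}$. Iterating $r-1$ times, each of the events $Z_i>m_i+rw$ and $Z_i<m_i-(r-1)w$ has probability at most $2^{-\alpha^r}=1/(16k)$.

So with probability at least $7/8$, every $Z_i$ lies in $[m_i-(r-1)w,\,m_i+rw]$. This event contains some $e$ with $e_j=0$ and some $e'$ with $e_j'=1$. For these,
\[
\|z_j(e)-z_j(e')\|_\infty\leq((2r-1)w+1)h<(2r-1)(2\gamma+2h)=\delta,
\]
which contradicts \eqref{pattern}.
\end{proof}

\subsection{Proofs of the lower bounds}

In the two constructions below it is enough to treat $d=1$. For larger $d$, take $d$ disjoint copies of the domain, and allow each function to be chosen independently on each copy. A set shattered by a component then has at most one point in each copy, while the dimension of the composition is multiplied by at least $d$.

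\begin{proof}[Proof of Theorem \ref{lower}]
Choose $g\in[0,2\gamma)$ so that $\Delta'=\delta-\sqrt k\,g$ is positive. If $\Delta>0$, we can arrange $\Delta<\Delta'\leq2\Delta$. If $\Delta\leq0$, we can make $\Delta'$ as small as we like. It therefore suffices to shatter at least $c_0k\ln(k/\Delta')$ points, and at least one point.

Given nonempty finite sets $U_0,U_1\subseteq\unit^k$ at Euclidean distance at least $\delta$, we use the connective
\[
u(z)=2\epsilon\min\big(1,\operatorname{dist}(z,U_0)/\delta\big).
\]
It is $(2\epsilon/\delta)$-Lipschitz, it vanishes on $U_0$, and it equals $2\epsilon$ on $U_1$.

If $k/\Delta'<10^8$, then $k\ln(k/\Delta')$ is bounded and one point is enough. Take a one-point domain, let each $\F_i$ consist of the constants $0$ and $1$, and let $U_0=\{0\}$ and $U_1=\{\one\}$.

Now let $k/\Delta'\geq10^8$. Put $m=\lfloor k/2\rfloor\geq k/3$, and define $\rho>0$ by $\rho^2=\delta^2-kg^2$, so that $\rho^2\leq2\Delta'$. Let
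\[
Q=\{(v,-v):v\in[-1/16,1/16]^m\}\subseteq\mathbb{R}^k,
\]
with a zero coordinate appended if $k$ is odd. Every vector in $Q$ is orthogonal to $\one$. A ball of radius $\rho$ in $\mathbb{R}^m$ has volume at most $(4.2\rho/\sqrt m)^m$. Projecting onto the first $m$ coordinates, we see that the number of balls of radius $\rho$ needed to cover $Q$ is at least
\[
\left(\frac{\sqrt m}{34\rho}\right)^m\geq\left(\frac{k}{6936\,\Delta'}\right)^{m/2}\geq\left(\frac k{\Delta'}\right)^{m/4}.
\]
Let $n=\lfloor\frac m4\log_8(k/\Delta')\rfloor$. Then $n\geq c_0k\ln(k/\Delta')$, and $n^22^n<8^n$ such balls cannot cover $Q$.

Choose $v_1,\ldots,v_n\in Q$ greedily, at mutual distances at least $\rho$. Then choose $a^e\in Q$ for $e\in\{0,1\}^n$, one after another. At each step avoid the open balls of radius $\rho$ around the points $a^{e'}+v_{j'}-v_j$, where $e'$ was treated earlier and $1\leq j,j'\leq n$. There are fewer than $n^22^n$ of these balls. The $n2^n$ points $a^e+v_j$ are then at mutual distances at least $\rho$.

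On the domain $\{1,\ldots,n\}$ define
\[
(f_1^e(j),\ldots,f_k^e(j))=\tfrac18\one+a^e+v_j+g\,e_j\one,\qquad\F_i=\{f_i^e:e\in\{0,1\}^n\}.
\]
The values lie in $\unit$ because $g<1/\sqrt2$. As $e$ varies, $f_i^e(j)-f_i^e(j')$ stays in an interval of length $2g<4\gamma$. So no two points are $\gamma$-shattered, and $\fat_\gamma(\F_i)\leq1$.

Let $U_b$ be the set of the vectors displayed above for which $e_j=b$. By orthogonality, the squared distance between $U_0$ and $U_1$ is at least $\rho^2+kg^2=\delta^2$. Hence $u(f_1^e(j),\ldots,f_k^e(j))=2\epsilon e_j$, and all $n$ points are $\epsilon$-shattered.
\end{proof}

\begin{proof}[Proof of Proposition \ref{meanlower}]
Eisenstat and Angluin \cite{ea} showed that for $d\geq5$ there are concept classes of VC dimension at most $d$ whose $k$-fold unions have VC dimension at least $c_0kd\ln k$. If $1/\Delta<(16k)^2$, their indicator functions, with $u$ the maximum, give the claim.

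For the remaining assertions, let $u$ be the mean. Choose $g\in[0,2\gamma)$ and put $\eta=k(2\epsilon-g)/2$. If $1/\Delta\geq(16k)^2$, we can arrange $\eta\leq k\Delta$. If $\gamma=\epsilon$, we can make $\eta$ arbitrarily small. In both cases we may assume $\eta\leq1/16$. Let $L=\lfloor\log_2(1/(8\eta))\rfloor$, and let $a$ be an injection from $\{0,1\}^L$ into the multiples of $\eta$ in $[0,1/8]$.

The domain consists of $\lfloor k/2\rfloor$ blocks of $L$ points. For a binary pattern $e$ on the domain, let $e^l$ be its restriction to block $l$. At a point $x$ of block $l$, put
\[
f_{2l-1}^e(x)=\tfrac18+a(e^l)+(g+\eta)e_x,\qquad f_{2l}^e(x)=\tfrac18-a(e^l)+(g+\eta)e_x,
\]
and $f_i^e(x)=\frac18+ge_x$ for every other $i$. These values lie in $\unit$, and their mean is $\frac18+2\epsilon e_x$. So with $\F_i=\{f_i^e\}_e$, the whole domain is $\epsilon$-shattered by $\uF$.

Since $g<2\gamma$, a set that is $\gamma$-shattered by $\F_i$ lies in block $l=\lceil i/2\rceil$, and it is empty if there is no such block. Suppose it contains two points $x,x'$. Then there are $e,\tilde e$ with
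\[
f_i^e(x)-f_i^{\tilde e}(x)\geq2\gamma\quad\text{and}\quad f_i^{\tilde e}(x')-f_i^e(x')\geq2\gamma.
\]
These inequalities give $|a(e^l)-a(\tilde e^l)|\leq g+\eta-2\gamma<\eta$. Hence $e^l=\tilde e^l$, and so $f_i^e(x)=f_i^{\tilde e}(x)$, a contradiction. Thus $\fat_\gamma(\F_i)\leq1$.

If $1/\Delta\geq(16k)^2$, then $L\geq\frac12\log_2(1/\Delta)\geq c_0\ln(k/\Delta)$. If $\gamma=\epsilon$, then $L$ is arbitrarily large.
\end{proof}

\section{Open Questions}\label{sec:open}

Theorems \ref{main} and \ref{lower} settle the Euclidean problem considered by Duan. We have not settled the corresponding problem for the supremum norm in full generality. Can the factor $(\ln k)^{1/r}$ in Theorem \ref{general} be removed for some fixed $r$? Corollary \ref{sepsym} gives a single factor $\ln k$ for separable and for symmetric connectives. A natural next case is the maximum of $\sqrt k$ minima, each over its own group of $\sqrt k$ variables.

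A related question is whether the factor $p$ in the $\ell_p$ form of Theorem \ref{main} is necessary. In our proof it comes only from the value of $\kappa$ required by Lemma \ref{moment}.

\section{Conclusion}

For a connective with Euclidean modulus of continuity $\omega$, the dimensions of the $k$ components at a common scale $\gamma$ control the dimension of the composition at scale $\epsilon$ when $2\sqrt k\,\gamma<\omega(2\epsilon)$, and in general only then. In that range the worst-case cost is one logarithm, of $k$ divided by the difference between the two sides. The proof selects an extremal set of patterns and balances the tails of all the components simultaneously. In the supremum norm, the same argument gives the optimal bound for separable connectives and the optimal dependence on $k$ for symmetric ones.

\end{document}
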